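# The Number of Binary Vectors That Maximize a Rank-Deficient Quadratic Form

Claude

*Autonomous unpublished manuscript*

***Abstract*—A positive semidefinite quadratic form of order $N$ and fixed rank $D$ can be maximized over the binary alphabet by comparing $\mathcal O(N^{D-1})$ candidate vectors. We ask how many candidates can be exactly optimal at the same time. The known symmetric examples give order $N^{\lfloor D/2\rfloor}$. We prove that the answer is $\Theta(N^{D-1})$, so that a constant fraction of the entire candidate set can tie. Precisely, for all $N>D\ge2$, the largest number of maximizers (up to sign) of a form with no zero diagonal entry lies between $D^{-1/2}(N/D)^{D-1}$ and $e^D(N/D)^{D-1}$. For fixed $D$ and $\epsilon>0$, the order $N^{D-1}$ is also attained by factors in general position with $\mathcal O(N^\epsilon)$-bit integer entries. Hence, candidate enumeration is order-optimal for writing out all maximizers. Finally, we show that, when all rows of the factor but one have norms within a ratio of two, the largest fraction of optimal candidates, as $N\to\infty$, lies between $e^{-D}$ and $e^{-D/2}$ up to factors polynomial in $D$.**

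***Index Terms*—Binary sequences, list detection, maximization of quadratic forms, nonuniqueness, spherical coordinates, zonotopes.**

## I. Introduction

Binary spreading code design, noncoherent sequence detection [1], and the computation of an $L_1$-norm principal component [2] all require a vector of signs that maximizes a positive semidefinite quadratic form. The problem is NP-hard in general. However, for order $N$ and fixed rank $D$, it suffices to examine $\mathcal O(N^{D-1})$ candidates. These can be generated as the vertices of a zonotope [3], [4] or, as Karystinos and Liavas showed [1], from a partition of the range of $D-1$ auxiliary spherical coordinates. Recent work has quantified the margin of an optimal candidate [5] and established W[1]-hardness with respect to the rank [6].

The size of the candidate set is well understood, but it counts vectors that maximize *some linear form*. It leaves open how many of them can maximize *the quadratic form itself*. One might expect very few, since every tie imposes an equation and the form has only $ND$ parameters. Geometrically, the question is how many vertices of a zonotope can lie on its smallest enclosing sphere.

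The closest work that we know of is that of Manecke and Sanyal [7], who study zonotopes with *all* vertices on a sphere. Their examples come from reflection arrangements and their restrictions, and they conjecture that no other combinatorial types occur. For fixed $D$, the richest such examples are products of regular polygons, which have $\Theta(N^{\lfloor D/2\rfloor})$ vertices. To our knowledge, no larger order was previously available. In related directions, Spink [8] determined the largest number of strict local maxima without a rank constraint. Rörig, Witte, and Ziegler [9] used a few large families of generators, as we do below, to build zonotopes that have a planar section with $\Omega(N^{D-1})$ vertices.

In this paper, we prove that the largest number of maximizers is $\Theta(N^{D-1})$. In particular, it is quadratic already for rank three. An explicit matrix built from square roots determines this number within a factor $e^D\sqrt D$ for all $N>D\geq 2$. A second construction, based on the spherical coordinates of [1], produces integer matrices in general position. In the opposite direction, a packing argument improves the candidate count by a factor exponential in $D$ when all rows but one have comparable norms.

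Section II formulates the question and Section III presents the results. Section IV illustrates them in a detection problem, and Section V lists what remains open. The proofs are in the Appendices.

*Notation:* Bold lowercase and uppercase letters stand for column vectors and matrices. We write $\mathbf e_d$ for a standard basis vector, $\mathbf 1$ for the all-one vector, and $[\mathbf a;b]$ for $\mathbf a$ with the entry $b$ appended. Norms are Euclidean, and $\omega_j$ is the volume of the unit ball of $\mathbb R^j$.

## II. Problem Statement

Let $N>D\ge2$ and let $\mathbf V\in\mathbb R^{N\times D}$ have rank $D$ and rows $\mathbf v_1^T,\dots,\mathbf v_N^T$. We consider

$$\max_{\mathbf x\in\{\pm1\}^N}\mathbf x^T\mathbf V\mathbf V^T\mathbf x=\max_{\mathbf x\in\{\pm1\}^N}\|\mathbf V^T\mathbf x\|^2. \tag{1}$$

A zero row doubles the number of maximizers for a trivial reason, so we assume throughout that there is none. Since $\mathbf x$ and $-\mathbf x$ have the same metric, we call a maximizer *optimal* if $x_N=1$. Let $M(\mathbf V)$ be the number of optimal vectors. Our objective is to determine

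$$M(N,D)\triangleq\max_{\mathbf V}M(\mathbf V).$$

Let $\mathbf x$ be optimal and $\mathbf s=\mathbf V^T\mathbf x$. Flipping $x_i$ cannot increase the metric, so

$$x_i\mathbf v_i^T\mathbf s\ge\|\mathbf v_i\|^2>0,\qquad i=1,\dots,N. \tag{2}$$

Thus, $\mathbf x=\operatorname{sgn}(\mathbf V\mathbf s)$ is one of the *candidates* $\operatorname{sgn}(\mathbf V\mathbf c)$, where $\mathbf V\mathbf c$ has no zero entry. Up to sign, their number is at most

$$K(N,D)\triangleq\sum_{d=0}^{D-1}\binom{N-1}{d}, \tag{3}$$

with equality if every $D$ rows are linearly independent [1], [10]. Hence, $M(N,D)\le K(N,D)$.

The number $M(\mathbf V)$ also matters when ties are broken by perturbations. For $\mathbf x$ and $\mathbf s$ as above, $\epsilon>0$, and any binary $\mathbf x'$,

$$\|(\mathbf V+\epsilon\mathbf x\mathbf s^T)^T\mathbf x'\|\le(1+\epsilon|\mathbf x^T\mathbf x'|)\,\|\mathbf s\|, \tag{4}$$

with equality for $\mathbf x'=\mathbf x$. Therefore, an arbitrarily small perturbation makes any prescribed optimal vector the only one. By continuity, sufficiently small perturbations create no new optimal vector. It follows that *$M(\mathbf V)$ is the size of the shortest list that contains a solution of (1) for every matrix in a sufficiently small neighborhood of $\mathbf V$.*

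Finally, we measure the spread of all row norms but the last by

$$\Lambda(\mathbf V)\triangleq\max_{i,j<N}\|\mathbf v_i\|/\|\mathbf v_j\|.$$

The last row acts as a fixed offset, because $x_N=1$.

## III. Rank-Deficient Quadratic Forms With Many Optimal Binary Vectors

### A. Theoretic Developments

Our starting point is that $[\sqrt{t_1},\dots,\sqrt{t_D}]^T$ has constant norm when $t_1+\dots+t_D$ is constant. A single linear equation therefore places a $(D-1)$-dimensional grid on a sphere. We assign one family of rows to each $t_d$ and add a correction that penalizes violations of the equation in either direction.

Fix integers $n\ge1$ and $0\le\tau\le Dn$, and set

$$L\triangleq4Dn^2,\qquad f(t)\triangleq\sqrt{L+t-\tau/D}.$$

For $\mathbf t\in\{0,\dots,n\}^D$, define

$$\mathbf s(\mathbf t)\triangleq\sum_{d=1}^Df(t_d)\mathbf e_d-\frac{\mathbf 1^T\mathbf t-\tau}{2D\sqrt L}\mathbf 1. \tag{5}$$

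Let $\mathbf V$ consist of the $N=Dn+1$ rows

$$\mathbf v_{d,j}\triangleq\frac{f(j)-f(j-1)}2\,\mathbf e_d-\frac{\mathbf 1}{4D\sqrt L},\qquad \mathbf v_N\triangleq\frac{\mathbf s(\mathbf 0)+\mathbf s(n\mathbf 1)}2, \tag{6}$$

where $1\le d\le D$ and $1\le j\le n$. Let $\mathbf x(\mathbf t)$ be the binary vector with $x_N=1$ in which $x_{d,j}=1$ exactly when $j\le t_d$. The rows telescope, so $\mathbf V^T\mathbf x(\mathbf t)=\mathbf s(\mathbf t)$. The following proposition, proved in Appendix A, answers our question.

*Proposition 1:* Let $D\ge2$.

a) The matrix in (6) has rank $D$ and no zero row. Its optimal vectors are exactly the vectors $\mathbf x(\mathbf t)$ with $t_1+\dots+t_D=\tau$.

b) For every $N>D$,

$$\frac1{\sqrt D}\left(\frac ND\right)^{D-1}\le M(N,D)\le K(N,D)\le e^D\left(\frac ND\right)^{D-1}. \tag{7}$$

The lower bound holds even among matrices with $\Lambda(\mathbf V)\le2$. □

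For fixed $D$, a constant fraction of $K(N,D)$ is thus attained, although this fraction is exponentially small in $D$. We next show that exponential decay is unavoidable when the row norms are comparable.

The count (3) assigns weight one to every set of fewer than $D$ indices from $\{1,\dots,N-1\}$. To bound the number of optimal vectors, we weight each set by a volume instead. Let $\mathbf G$ be the Gram matrix of the unit vectors $\mathbf u_i\triangleq\mathbf v_i/\|\mathbf v_i\|$, $i<N$. In terms of its principal submatrices, put

$$W_d\triangleq\sum_{|\mathcal I|=d}\sqrt{\det\mathbf G_{\mathcal I}},\qquad W_0\triangleq1.$$

The next proposition is proved in Appendix B.

*Proposition 2:* Let $\lambda\ge2$, $\Lambda(\mathbf V)\le\lambda$, and $\beta\triangleq\lambda/(2\sqrt{\lambda-1})$.

a) We have

$$M(\mathbf V)\le2\sum_{d=0}^{D-1}\omega_{D-d}\left(\frac{\sqrt D}2\right)^{D-d}\beta^dW_d. \tag{8}$$

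b) Let $p_D\triangleq D!/D^D$. For fixed $D$ and $\lambda$, as $N\to\infty$, uniformly over such matrices,

$$\frac{M(\mathbf V)}{K(N,D)}\le2D\beta^{D-1}\sqrt{p_D}+o(1). \tag{9}$$

□

Since $\beta=1$ for $\lambda=2$, the two propositions give, for fixed $D$,

$$\frac{p_D}{\sqrt D}-o(1)\le\max_{\Lambda(\mathbf V)\le2}\frac{M(\mathbf V)}{K(N,D)}\le2D\sqrt{p_D}+o(1). \tag{10}$$

By Stirling's formula, $p_D\sim\sqrt{2\pi D}\,e^{-D}$, so both sides decay exponentially in $D$. The bound (9) continues to do so for $\lambda\le9$, where $\beta<\sqrt e$.

The volume bound (8) is nearly attained by (6). As $n\to\infty$, the normalized rows of the $D$ families converge uniformly to the vertices of a centered regular simplex. Any $D-1$ of these vertices have Gram determinant $(D/(D-1))^{D-1}/D\le e/D$. With $\lambda=2$, the right side of (8) is therefore at most $(2\sqrt e\,D+o(1))n^{D-1}$. For the best $\tau$ and large $n$, this is within a factor $4D^{3/2}$ of $M(\mathbf V)$.

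### B. Algorithmic Developments

The matrix (6) involves square roots, and each of its families lies in a plane. Neither feature is necessary. To remove them, we use the hyperpolar vector of [1],

$$\mathbf c(\boldsymbol\phi)\triangleq\begin{bmatrix}\sin\phi_1\\ \cos\phi_1\sin\phi_2\\ \vdots\\ \cos\phi_1\cdots\cos\phi_{D-2}\sin\phi_{D-1}\\ \cos\phi_1\cdots\cos\phi_{D-2}\cos\phi_{D-1}\end{bmatrix}. \tag{11}$$

The product-to-sum formulas express this unit vector as a sum of curves, each depending on one signed sum of the angles. On a regular grid of $n^{D-1}$ angle vectors, each signed sum takes only $\mathcal O(n)$ values. Hence, $\mathcal O(n)$ rows generate all the corresponding points of the sphere. Appendix C modifies the curves, without changing their sum, so that all other sign patterns have smaller metric. The outcome is as follows.

*Proposition 3:* Fix $D\ge2$ and $\epsilon>0$. For all sufficiently large $N$, each of the following is achieved by an integer $N\times D$ matrix $\mathbf V$ whose square submatrices are all nonsingular.

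a) The entries have $\mathcal O(N^\epsilon)$ bits and $M(\mathbf V)=\Omega(N^{D-1})$.

b) The entries have $\mathcal O(\log^2N)$ bits and $M(\mathbf V)\ge N^{D-1-\epsilon}$.

The implied constants depend only on $D$ and $\epsilon$. □

These matrices have exactly $K(N,D)$ candidates. For fixed $D$, we obtain three consequences, none of which needs a complexity assumption.

*a) Pruning:* A rule that discards only nonoptimal candidates must retain a constant fraction of the candidate set in the worst case.

*b) Listing:* Writing out all optimal vectors in full can require $\Omega(N^D)$ symbols. For matrices in general position, the algorithm of [1] generates and evaluates all candidates in $\mathcal O(N^D)$ arithmetic operations. It is therefore order-optimal for this task. We make no claim about the cost of finding a single optimal vector.

*c) Robustness:* By (4), a candidate list that remains valid under arbitrarily small errors in $\mathbf V$ can require $\Omega(N^{D-1})$ entries, however much time is spent on choosing it.

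## IV. Application Example

Consider a block $\mathbf x\in\{\pm1\}^N$, with reference symbol $x_N=1$, that is received over $D$ real fading branches as

$$\mathbf Y=\mathbf x\mathbf h^T+\mathbf Z.$$

The entries of $\mathbf h$ and $\mathbf Z$ are independent zero-mean Gaussian variables of variance $1$ and $\sigma^2$, respectively, and are unknown to the receiver. Given $\mathbf x$, the columns of $\mathbf Y$ are independent with covariance $\sigma^2\mathbf I+\mathbf x\mathbf x^T$. Hence, the maximum-likelihood (ML) detector maximizes $\|\mathbf Y^T\mathbf x\|$.

If $\mathbf Y$ equals the matrix in (6), then all blocks in Proposition 1(a) are ML decisions. For $\tau=Dn/2$, their number is $3n^2/4+3n/2+1$ when $D=3$ and $n$ is even, and $(2(n+1)^3+n+1)/3$ when $D=4$. Table I compares these exact counts with the regular prism ($D=3$) and the best product of two regular polygons ($D=4$).

**TABLE I. Number of Optimal Vectors**

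| $D$ | $N$ | Polygon construction | Construction (6) | $K(N,D)$ |
|---|---|---|---|---|
| 3 | 301 | 600 | 7 651 | 45 151 |
| 3 | 3 001 | 6 000 | 751 501 | 4 501 501 |
| 4 | 101 | 5 100 | 11 726 | 166 751 |
| 4 | 1 001 | 501 000 | 10 542 251 | 166 667 501 |

The ratio of the last two columns tends to $1/6$ for $D=3$ and to $1/16$ for $D=4$. This is a worst-case phenomenon, since exact ties have probability zero in the model. Nevertheless, by (4), every open set that contains this matrix meets the interiors of all these decision regions. No finite measurement accuracy can then shorten the list of possible ML decisions.

## V. Conclusion

We determined the order of the largest number of binary vectors that maximize a positive semidefinite quadratic form of fixed rank $D$ with no zero diagonal entry. It is $\Theta(N^{D-1})$, the order of the whole candidate set, even for integer factors in general position. When all rows but one have norms within a ratio of two, the largest fraction of optimal candidates decays exponentially in $D$.

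We have not determined the exact rate in (10), nor whether exponential decay holds without a condition on the row norms. Both constructions use one long row, and we leave open whether the exponent $D-1$ can be attained by forms with unit diagonal.

## Appendix A: Proof of Proposition 1

*Part (a):* Let $\mathbf x$ be binary with $x_N=1$, and let $\mathbf s=\mathbf V^T\mathbf x$. Then

$$\mathbf s=\mathbf s(\mathbf 0)+2\sum_{x_{d,j}=1}\mathbf v_{d,j}.$$

Since $f$ is increasing and the sum has at most $Dn$ terms,

$$s_d\ge\sqrt{L-n}-\frac n{2\sqrt L}>2,\qquad d=1,\dots,D. \tag{12}$$

In particular, $\mathbf v_N$ is a multiple of $\mathbf 1$ with entries greater than $2$. Together with the vectors $\mathbf v_{d,1}$, it spans $\mathbb R^D$. No row is zero, because $\mathbf e_d$ and $\mathbf 1$ are linearly independent.

By (12) and the concavity of $f$, the quantity $\mathbf v_{d,j}^T\mathbf s$ decreases with $j$. Hence, by (2), the positive entries of an optimal vector come first within each family. That is, every optimal vector equals some $\mathbf x(\mathbf t)$.

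It remains to compare the norms of the vectors $\mathbf s(\mathbf t)$. Put $z_d=t_d-\tau/D$ and $T=\sum_dz_d$. Then $|z_d|\le n$ and $T$ is an integer. We have the identity

$$f(t_d)=\sqrt L+\frac{z_d}{2\sqrt L}-\frac{(f(t_d)-\sqrt L)^2}{2\sqrt L}.$$

Expanding (5) and substituting this identity gives

$$\|\mathbf s(\mathbf t)\|^2=DL+T-\frac T{D\sqrt L}\sum_df(t_d)+\frac{T^2}{4DL}=DL-\frac{T(T-\eta)}{4DL},$$

where $\eta=2\sum_d(f(t_d)-\sqrt L)^2$. Since $|f(t_d)-\sqrt L|\le n/\sqrt L$, we have $0\le\eta\le2Dn^2/L=1/2$. Thus, $T(T-\eta)>0$ for every nonzero integer $T$. The maximum is $DL$, and it is attained exactly when $T=0$.

*Part (b):* Take $n=\lfloor(N-1)/D\rfloor$, so that $n\ge1$ and $n+1\ge N/D$. Let $\mathbf t$ be uniform on $\{0,\dots,n\}^D$. Choose $\tau$ as a most likely value of $\mathbf 1^T\mathbf t$, and let $p$ be its probability.

We use a standard smoothing argument. Adding to $\mathbf 1^T\mathbf t$ an independent variable that is uniform on $[-\frac12,\frac12]$ produces a density bounded by $p$. Any such density has variance at least $1/(12p^2)$. Therefore,

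$$\frac1{12p^2}\le\frac{D((n+1)^2-1)+1}{12}\le\frac{D(n+1)^2}{12}.$$

By Part (a), $M(\mathbf V)=p(n+1)^D\ge(n+1)^{D-1}/\sqrt D$.

Next, $4\sqrt L\,\mathbf v_{d,j}=a\mathbf e_d-\mathbf 1/D$, where $a=2\sqrt L/(f(j)+f(j-1))$. Since $n/L\le1/8$, we have $|a-1|<0.1$. Also, $0.7<\|\mathbf e_d-\mathbf 1/D\|<1$, and this norm does not depend on $d$. Hence, $\Lambda(\mathbf V)<2$.

To reach exactly $N$ rows, split off from the last row at most $D-1$ positive multiples of it, each of norm $\|\mathbf v_{1,1}\|$. Their total length is less than $\sqrt D$, whereas the last row is longer than $2\sqrt D$, so the remainder keeps its direction. By (2), all pieces receive the same sign in an optimal vector. Thus, $M(\mathbf V)$ and $\Lambda(\mathbf V)$ are unchanged.

Finally, the usual estimate of a binomial sum gives

$$K(N,D)\le\left(\frac{e(N-1)}{D-1}\right)^{D-1}\le e^D\left(\frac ND\right)^{D-1}.\qquad\square$$

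## Appendix B: Proof of Proposition 2

We use the following theorem, which goes back to Rogers [11] and is stated in this form by Karasev [12, Theorem 1.1].

*Let $P\subset\mathbb R^D$ be a convex polytope with the origin in its interior. If, for every $j=1,\dots,D$, the affine hull of each face of codimension $j$ has distance at least $\sqrt j$ from the origin, then $P$ has volume at least $2^D$.*

*Part (a):* Throughout, $i$ ranges over $1,\dots,N-1$. Let $\alpha_i=2\|\mathbf v_i\|$ and $\alpha=\min_i\alpha_i$, and let $Z=\sum_i[-\mathbf u_i/2,\mathbf u_i/2]$. For an optimal $\mathbf x$, define

$$\mathbf s=\mathbf V^T\mathbf x,\qquad\mathbf z=\frac12\sum_ix_i\mathbf u_i,\qquad\kappa_i=\frac{x_i\mathbf u_i^T\mathbf s}{\alpha_i},$$

$$P_{\mathbf x}=\{\mathbf y\in\mathbb R^D:-x_i\mathbf u_i^T\mathbf y\le\kappa_i\text{ for all }i\}.$$

By (2), $\kappa_i\ge1/2$. We show that the sets $\mathbf z+P_{\mathbf x}$ have disjoint interiors and that each occupies a definite volume just outside $Z$.

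*i) Disjointness.* Let $\mathbf x'$ be another optimal vector, with associated primed quantities, and let $\mathcal J\ne\emptyset$ be the set where it differs from $\mathbf x$. Then

$$\mathbf s-\mathbf s'=\sum_{i\in\mathcal J}\alpha_ix_i\mathbf u_i,\qquad\mathbf z-\mathbf z'=\sum_{i\in\mathcal J}x_i\mathbf u_i.$$

For interior points $\mathbf y\in P_{\mathbf x}$ and $\mathbf y'\in P_{\mathbf x'}$,

$$(\mathbf s-\mathbf s')^T(\mathbf y'-\mathbf y)<\sum_{i\in\mathcal J}\alpha_i(\kappa_i+\kappa_i')=(\mathbf s-\mathbf s')^T(\mathbf z-\mathbf z').$$

Hence, $\mathbf z+\mathbf y\ne\mathbf z'+\mathbf y'$.

*ii) Distances of faces.* Let $\mathcal J$ now be any set of $j\ge1$ indices and put $\mathbf w=\sum_{i\in\mathcal J}x_i\mathbf u_i$. Flip each $x_i$, $i\in\mathcal J$, independently with probability $\alpha/\alpha_i$. The expected change of the metric is nonpositive, that is,

$$-2\alpha\sum_{i\in\mathcal J}\alpha_i\kappa_i+\alpha\sum_{i\in\mathcal J}\alpha_i+\alpha^2(\|\mathbf w\|^2-j)\le0.$$

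Equivalently, $\sum_{i\in\mathcal J}\alpha_i(\kappa_i-\frac12)\ge\alpha(\|\mathbf w\|^2-j)/2$. Since $\kappa_i\ge\frac12$ and $\alpha_i\le\lambda\alpha$, we obtain

$$\sum_{i\in\mathcal J}\kappa_i\ge\frac{(\lambda-1)j+\|\mathbf w\|^2}{2\lambda}\ge\frac{\sqrt j}{2\beta}\|\mathbf w\|. \tag{13}$$

If $\mathbf y$ satisfies all constraints indexed by $\mathcal J$ with equality, then $-\mathbf w^T\mathbf y=\sum_{i\in\mathcal J}\kappa_i>0$. Thus, $\mathbf w\ne\mathbf 0$, and (13) gives $\|\mathbf y\|\ge\sqrt j/(2\beta)$.

*iii) Volume.* Let $\mathcal B$ be the ball of radius $\rho=\sqrt D/(2\beta)$ about the origin, and let $\Pi$ be any polytope containing it. The affine hull of a codimension-$j$ face of $P_{\mathbf x}\cap\Pi$ lies either in a facet hyperplane of $\Pi$ or in at least $j$ constraint hyperplanes of $P_{\mathbf x}$. In both cases, its distance from the origin is at least $\sqrt j/(2\beta)$. By the theorem above, $P_{\mathbf x}\cap\Pi$ has volume at least $\beta^{-D}$. Letting $\Pi$ shrink to $\mathcal B$, we obtain the same bound for $P_{\mathbf x}\cap\mathcal B$.

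Reflecting a point with $\mathbf s^T\mathbf y<0$ in the hyperplane $\mathbf s^\perp$ adds a positive multiple of $\mathbf s$ to it. By (2), this preserves membership in $P_{\mathbf x}\cap\mathcal B$. Hence, the part of this set where $\mathbf s^T\mathbf y>0$ has volume at least $\beta^{-D}/2$. Also by (2), $\mathbf z$ maximizes the inner product with $\mathbf s$ over $Z$. The translate of this part by $\mathbf z$ therefore lies in $(Z+\mathcal B)\setminus Z$.

The $d$th intrinsic volume of the zonotope $Z$ is $W_d$, so Steiner's formula [13] gives

$$\operatorname{vol}\big((Z+\mathcal B)\setminus Z\big)=\sum_{d=0}^{D-1}\omega_{D-d}\,\rho^{D-d}W_d.$$

By Step i), this is at least $M(\mathbf V)\beta^{-D}/2$, which proves (8).

*Part (b):* The matrix $\mathbf G$ has at most $D$ nonzero eigenvalues, and their sum is $N-1$. The sum of its principal minors of order $D-1$ is the corresponding elementary symmetric function of these eigenvalues. By Maclaurin's inequality, it is at most $D(N/D)^{D-1}$. The Cauchy–Schwarz inequality yields

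$$W_{D-1}\le\left[\binom{N-1}{D-1}D\left(\frac ND\right)^{D-1}\right]^{1/2}\le\sqrt{Dp_D}\,\frac{N^{D-1}}{(D-1)!}.$$

The coefficient of $W_{D-1}$ in (8) is $2\sqrt D\,\beta^{D-1}$. The other terms are $\mathcal O(N^{D-2})$, because $W_d\le\binom{N-1}d$. Dividing by $K(N,D)\sim N^{D-1}/(D-1)!$ gives (9). □

## Appendix C: Proof of Proposition 3

Put $k=D-1$. In Steps i)–v), implied constants depend only on $D$.

*i) Expansion of the hyperpolar vector.* Let $\mathcal L=\{-1,0,1\}^k\setminus\{\mathbf 0\}$ and $\nu=2\cdot3^{k-1}$. All sums over $\boldsymbol\ell$ run over $\mathcal L$, and $\sum_{\boldsymbol\ell}\boldsymbol\ell\boldsymbol\ell^T=\nu\mathbf I$. Each entry of (11) is a nonempty product of sines and cosines of distinct angles. Hence, there are vectors $\mathbf a_{\boldsymbol\ell},\mathbf b_{\boldsymbol\ell}\in2^{-k}\mathbb Z^D$ such that

$$\mathbf c(\boldsymbol\phi)=\sum_{\boldsymbol\ell}\left(\mathbf a_{\boldsymbol\ell}\cos\boldsymbol\ell^T\boldsymbol\phi+\mathbf b_{\boldsymbol\ell}\sin\boldsymbol\ell^T\boldsymbol\phi\right). \tag{14}$$

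Comparing Taylor polynomials of degree two gives the identity

$$\left[\boldsymbol\phi;\,1-\tfrac12\|\boldsymbol\phi\|^2\right]=\sum_{\boldsymbol\ell}\left(\mathbf a_{\boldsymbol\ell}\left(1-\tfrac12(\boldsymbol\ell^T\boldsymbol\phi)^2\right)+\mathbf b_{\boldsymbol\ell}\,\boldsymbol\ell^T\boldsymbol\phi\right). \tag{15}$$

*ii) Angles with rational sine and cosine.* For integers $m,r\ge1$, let $q=2km+1$, $B=2k(k+1)m+1$, $n=B^r$, and

$$\mathcal U=\left\{\sum_{j=0}^{r-1}t_jB^j:\ t_j\in\mathbb Z,\ |t_j|\le km\right\}\subset[-n,n].$$

A sum $\sum_jt_jB^j$ with integers $|t_j|<B$ vanishes only if all $t_j$ do. Therefore, the digits of $u\in\mathcal U$ are unique and $|\mathcal U|=q^r$. For the same reason, any relation $u=\boldsymbol\ell^T\mathbf p$ with $u\in\mathcal U$, $\boldsymbol\ell\in\mathcal L$, and $\mathbf p\in\mathcal U^k$ holds digit by digit.

Let $\delta=1/(Cn^4)$, where $C$ is a sufficiently large integer that depends only on $D$. For $u\in\mathcal U$ with digits $t_j$, set

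$$\theta(u)=\sum_j2t_j\arctan(\delta B^j/2)=\delta u+\mathcal O(\delta^3n^3).$$

The digit property implies

$$\theta(\boldsymbol\ell^T\mathbf p)=\sum_{i=1}^k\ell_i\theta(p_i)\quad\text{whenever }\mathbf p\in\mathcal U^k\text{ and }\boldsymbol\ell^T\mathbf p\in\mathcal U. \tag{16}$$

*iii) The matrix.* For $u\in\mathcal U$, define

$$\boldsymbol\gamma_{\boldsymbol\ell}(u)=\frac1\nu\left[\delta u\boldsymbol\ell;\,-\tfrac12\delta^2u^2\right]+\mathbf a_{\boldsymbol\ell}\left(\cos\theta(u)-1+\tfrac12\delta^2u^2\right)+\mathbf b_{\boldsymbol\ell}\big(\sin\theta(u)-\delta u\big). \tag{17}$$

The last two terms are $\mathcal O(\delta^3n^3)$. For each $\boldsymbol\ell$ and each pair $u^-<u^+$ of consecutive elements of $\mathcal U$, give $\mathbf V_0$ the row $\frac12(\boldsymbol\gamma_{\boldsymbol\ell}(u^+)-\boldsymbol\gamma_{\boldsymbol\ell}(u^-))$. Append the last row

$$\mathbf e_D+\frac12\sum_{\boldsymbol\ell}\big(\boldsymbol\gamma_{\boldsymbol\ell}(u_{\min})+\boldsymbol\gamma_{\boldsymbol\ell}(u_{\max})\big),$$

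where $u_{\min}$ and $u_{\max}$ are the extreme elements of $\mathcal U$. There are $N_0\le3^kq^r=\mathcal O(n)$ rows. For large $C$, none is zero: the last is close to $\mathbf e_D$, and the others have norm at least $\delta/(2\nu)-\mathcal O(\delta^3n^3)$.

The sine and cosine of $2\arctan(\delta B^j/2)$ are rational with denominator $4\delta^{-2}+B^{2j}$. Hence, the entries of $\mathbf V_0$, which are bounded, have the common denominator

$$2^{k+2}\nu\,\delta^{-2}\prod_{j=0}^{r-1}(4\delta^{-2}+B^{2j})^{km}.$$

Clearing it gives integers of $\mathcal O(r^2m\log B)$ bits.

*iv) The optimal vectors.* Let $\mathbf x$ be binary with last entry $1$. Let $E_{\boldsymbol\ell}$ be the union of the intervals $[u^-,u^+]$ whose rows in family $\boldsymbol\ell$ have sign $+1$. Define the integers

$$y_{\boldsymbol\ell}=u_{\min}+\int_{E_{\boldsymbol\ell}}du,\qquad h_{\boldsymbol\ell}=u_{\min}^2+\int_{E_{\boldsymbol\ell}}2u\,du.$$

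Since $2u$ is increasing, $h_{\boldsymbol\ell}\ge y_{\boldsymbol\ell}^2$, with equality exactly when the positive signs of the family come first. Summing (17) over the $\mathcal O(n)$ rows gives

$$\mathbf V_0^T\mathbf x=\left[\frac\delta\nu\sum_{\boldsymbol\ell}y_{\boldsymbol\ell}\boldsymbol\ell;\ 1-\frac{\delta^2}{2\nu}\sum_{\boldsymbol\ell}h_{\boldsymbol\ell}\right]+\mathcal O(\delta^3n^4).$$

As $y_{\boldsymbol\ell}=\mathcal O(n)$ and $h_{\boldsymbol\ell}=\mathcal O(n^2)$, it follows that

$$\|\mathbf V_0^T\mathbf x\|^2=1-\frac{\delta^2}{\nu^2}Q+\mathcal O(\delta^3n^4),\qquad Q\triangleq\nu\sum_{\boldsymbol\ell}h_{\boldsymbol\ell}-\Big\|\sum_{\boldsymbol\ell}y_{\boldsymbol\ell}\boldsymbol\ell\Big\|^2. \tag{18}$$

With $\mathbf p=\nu^{-1}\sum_{\boldsymbol\ell}y_{\boldsymbol\ell}\boldsymbol\ell$, the integer $Q$ satisfies

$$Q=\nu\sum_{\boldsymbol\ell}(h_{\boldsymbol\ell}-y_{\boldsymbol\ell}^2)+\nu\sum_{\boldsymbol\ell}(y_{\boldsymbol\ell}-\boldsymbol\ell^T\mathbf p)^2\ge0.$$

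The error in (18) is $\mathcal O(\delta^2/C)$. Thus, for large $C$, every vector with $Q\ge1$ has metric less than one.

Suppose that $Q=0$. Then the positive signs come first in every family, so $y_{\boldsymbol\ell}\in\mathcal U$. Moreover, $y_{\boldsymbol\ell}=\boldsymbol\ell^T\mathbf p$, and taking $\boldsymbol\ell=\mathbf e_i$ shows that $\mathbf p\in\mathcal U^k$. Using (14), (16), and (15) with $\boldsymbol\phi=\delta\mathbf p$, we obtain the exact equality

$$\mathbf V_0^T\mathbf x=\mathbf e_D+\sum_{\boldsymbol\ell}\boldsymbol\gamma_{\boldsymbol\ell}(\boldsymbol\ell^T\mathbf p)=\mathbf c\big(\theta(p_1),\dots,\theta(p_k)\big).$$

This is a unit vector. Hence, the optimal vectors are exactly those with $Q=0$.

Every $\mathbf p$ whose entries have all digits in $[-m,m]$ yields such a vector, because then $\boldsymbol\ell^T\mathbf p\in\mathcal U$ for all $\boldsymbol\ell$. Distinct $\mathbf p$ yield distinct vectors, so

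$$M(\mathbf V_0)\ge(2m+1)^{rk}. \tag{19}$$

*v) General position.* Scale $\mathbf V_0$ to the integer matrix of Step iii), let $R=\max_{\mathbf x}\|\mathbf V_0^T\mathbf x\|$, and let $N\ge(D+1)N_0$. Divide $N$ indices into $N_0$ groups of at least $D+1$ each. Within each group, choose positive integers $g_i$ that sum to $N$. Form $\mathbf V$ by replacing each row $\mathbf v$ of $\mathbf V_0$ with the group of rows

$$Hg_i\mathbf v+\mathbf z_i,$$

where $H$ is a positive integer and the vectors $\mathbf z_i$ sum to zero within the group. All but one of these vectors in each group are free parameters.

Any set of at most $D$ rows omits a member of every group, so these rows take arbitrary real values as the parameters vary. Hence, every minor of $\mathbf V$ is a nonzero polynomial in the parameters. The product of all minors has degree at most $E=D(2N)^D$. For every $H$, it is therefore nonzero at some choice of integer parameters in $[0,E]$. For this choice,

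$$\sum_i\|\mathbf z_i\|\le F\triangleq2N\sqrt D\,E.$$

Take $H=\lfloor2NRF\rfloor+1$.

For a binary $\mathbf x$, we have $\mathbf V^T\mathbf x=H\mathbf V_0^T\boldsymbol\xi+\sum_ix_i\mathbf z_i$, where $\boldsymbol\xi\in[-N,N]^{N_0}$ is the integer vector of the group sums $\sum g_ix_i$. The function $\|\mathbf V_0^T\boldsymbol\xi\|^2$ is strictly convex in each coordinate. Thus, it is at most $N^2R^2$, with equality exactly when $\boldsymbol\xi/N$ is a binary maximizer for $\mathbf V_0$. In that case, $\mathbf x$ is constant on each group, the $\mathbf z_i$ cancel, and $\|\mathbf V^T\mathbf x\|=HNR$. Otherwise, by integrality,

$$\|\mathbf V^T\mathbf x\|\le H\sqrt{N^2R^2-1}+F\le HNR-\frac H{2NR}+F<HNR.$$

Consequently, $M(\mathbf V)=M(\mathbf V_0)$, and the entries of $\mathbf V$ have $\mathcal O(r^2m\log B+\log N)$ bits.

*vi) Choice of parameters.* For Part (a), fix $r>1/\epsilon$ and take the largest $m$ with $(D+1)3^kq^r\le N$. Then $q^r=\Theta(N)$. Since $2m+1\ge q/k$, (19) gives $M(\mathbf V)=\Omega(N^k)$. The bit length is $\mathcal O(N^{1/r}\log N)=\mathcal O(N^\epsilon)$.

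For Part (b), fix $m$ so large that $k\log(2m+1)/\log q>k-\epsilon$, and take the largest $r$ with $(D+1)3^kq^r\le N$. Again $q^r=\Theta(N)$, so (19) gives $M(\mathbf V)\ge N^{k-\epsilon}$ for large $N$. Since $r=\mathcal O(\log N)$, the bit length is $\mathcal O(\log^2N)$. □

## References

[1] G. N. Karystinos and A. P. Liavas, "Efficient computation of the binary vector that maximizes a rank-deficient quadratic form," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, pp. 3581–3593, Jul. 2010.

[2] P. P. Markopoulos, G. N. Karystinos, and D. A. Pados, "Optimal algorithms for $L_1$-subspace signal processing," *IEEE Trans. Signal Process.*, vol. 62, no. 19, pp. 5046–5058, Oct. 2014.

[3] K. Allemand, K. Fukuda, T. M. Liebling, and E. Steiner, "A polynomial case of unconstrained zero-one quadratic optimization," *Math. Program. A*, vol. 91, pp. 49–52, Oct. 2001.

[4] J.-A. Ferrez, K. Fukuda, and T. M. Liebling, "Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm," *Eur. J. Oper. Res.*, vol. 166, pp. 35–50, 2005.

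[5] M. Soltanalian and A. Mousavi, "The rank-collapse principle for quadratic optimization," arXiv:2608.07828, 2026.

[6] P. Dewasurendra and S. Jayawardhana, "Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants," arXiv:2608.16150, 2026.

[7] S. Manecke and R. Sanyal, "Inscribable fans II: Inscribed zonotopes, simplicial arrangements, and reflection groups," arXiv:2203.11062, 2022.

[8] H. Spink, "Local maxima of quadratic Boolean functions," arXiv:1310.1570, 2013.

[9] T. Rörig, N. Witte, and G. M. Ziegler, "Zonotopes with large 2D cuts," arXiv:0710.3116, 2007.

[10] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, no. 3, pp. 326–334, Jun. 1965.

[11] C. A. Rogers, "The packing of equal spheres," *Proc. London Math. Soc.*, ser. 3, vol. 8, pp. 609–620, 1958.

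[12] R. Karasev, "Rogers's proof of Vaaler's theorem," arXiv:2505.16247, 2025.

[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2014.
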